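# Content Placement for Stable Offloading in Cache-enabled Heterogeneous Networks with Helper Idling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helpers with no user to serve can fall idle, and one-slot analyses of cache-enabled heterogeneous networks (HetNets) conclude that file diversity is then almost free in light traffic. We ask whether this remains true when static users wait until they are served. We analyze the resulting interacting queues in an interference-limited Poisson HetNet, without approximating the set of active helpers, and maximize the probability that a request is offloaded to a stable helper. With power-law path loss and no macro tier, caching the most popular files everywhere is exactly optimal in the light-traffic limit among independent placements whose caches are full or empty. With a macro tier it is within a factor of two. With bounded path loss, we determine up to constant factors, for any fixed tolerance in probability, how many caches' worth of files can be served stably. For $\lambda$ requests per helper per slot and no macro tier, the one-slot analysis predicts order $1/\lambda$. The true order is $\log^2(1/\lambda)$ for fixed-rate links, over all stationary placements. It is $\lambda^{-2/\alpha}$ for rate-adaptive links with path-loss exponent $\alpha$, over independent placements. Randomly muting backlogged helpers restores order $1/\lambda$ for fixed-rate links. All three laws are also given with a macro tier.

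## I. Introduction

Helpers with caches and no backhaul can take traffic away from macro base stations (MBSs) [1]. Storing different files at different helpers enlarges the catalog within reach of a user [2], [3]. The price is that a user may be served by a distant helper while nearer ones interfere.

Liu and Yang [4], [5] observed that helper idling weakens this conflict. They optimized the probability of successful offloading in one slot and found that files should be cached more uniformly as the user density falls. In that analysis a failed request causes no further interference. If the user stays, however, its helper keeps transmitting, which causes other failures and keeps other helpers awake. Whether the helpers are idle is then a question of queue stability. The stability of interfering caches was raised as a problem in [6].

Retransmissions in caching networks were studied in [7]–[9] with helper activity given in advance. Random muting was introduced there in [8], and [9] found that the mean local delay becomes infinite at small caching probabilities. This does not decide stability, since interferers fall silent when their queues empty. Queues were included in [10], [11] by treating activity as an independent thinning. Without caching, stability has been bounded through systems in which interferers are always on or always off [12], [13]. Sankararaman and Baccelli [14] proved that a spatial birth–death network with unbounded path loss is unstable at every load. The divergent integral behind their result also appears in our Proposition 1. Instability after a long quiet period is known in random access [15], [16].

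In this paper we optimize content placement for the actual interacting queues. The results differ from earlier work in three ways.

- With power-law path loss, helpers with different caches can block each other permanently at any positive load. We bound the probability of this sharply enough to identify the optimal independent placement in light traffic, when caches are full or empty and there is no macro tier.
- With bounded path loss and a fixed rate, we prove a log-squared law. The converse covers every stationary placement, including those that use the geometry. The law is attained by independent caching with exponentially decreasing probabilities. Equal probabilities lose an unbounded factor in the absence of a macro tier, even when all files are equally popular.
- We give matching bounds for rate adaptation with independent placement, and for deliberate muting. They show that the loss is not merely an effect of fixed rates, and that medium access control removes it.

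## II. System Model

We use the network of [4] and add queues. MBSs and helpers form independent Poisson point processes (PPPs) $\Phi_1$ and $\Phi_2$. The unit of length is chosen so that $\Phi_2$ has density $1$, and $\Phi_1$ has density $\lambda_1\in[0,1]$. Tier $k$ has power $P_k>0$ and bias $B_k>0$, and $P_{12}=P_1/P_2$. Each MBS has $M_1$ antennas and always transmits. Put
$$a=\left(\frac{P_1B_1}{P_2B_2}\right)^{1/\alpha},\qquad b=a^2\lambda_1 .$$
The path loss is $\ell(x)=\max\{|x|,d_0\}^{-\alpha}$ with $\alpha>2$ and $d_0\ge0$, and noise is neglected. The model of [4] has $d_0=0$.

The files have arbitrary popularities $p_1\ge\dots\ge p_{N_f}>0$. Helper $y$ stores a set $S_y$ of at most $N_c\le N_f$ files, fixed before any request arrives. A placement is *stationary* if the joint law of the locations and caches is translation invariant. It is *independent* if the $S_y$ are i.i.d. and independent of the locations, and then $q_f=\mathbb P(f\in S_y)$. We write
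$$G(k)=\sum_{f\le \min\{N_f,\,N_c\lfloor k\rfloor\}}p_f$$
for the largest popularity that $\lfloor k\rfloor$ caches can hold.

In every slot, new requests arrive as an independent PPP of density $\lambda>0$, each with an independently drawn file. A request at $x$ joins the nearest helper $y$ holding its file, unless an MBS lies within distance $a|x-y|$ of $x$, in which case it goes to the macro tier. It stays at $x$ until it is completed. Queues start empty. A helper with an empty queue is idle, and any other helper transmits to one of its waiting requests, chosen at random.

Let $g(x,y,A)$ be the probability that a request at $x$, chosen by $y$, is completed in a slot in which the helpers in $A$ transmit. We consider two link models.

*Fixed rate.* As in [4], the signal-to-interference ratio (SIR) must exceed $\gamma_0>0$. With Rayleigh fading that is independent across slots,
$$
\frac1{g(x,y,A)}=\prod_{z\in A\setminus\{y\}}\left(1+\frac{\gamma_0\ell(x-z)}{\ell(x-y)}\right)\prod_{z\in\Phi_1}\left(1+\frac{\gamma_0P_{12}\ell(x-z)}{M_1\ell(x-y)}\right)^{M_1}. \tag{1}
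$$

*Rate adaptation.* File sizes are exponential with mean $1/\nu$, and a slot delivers $\ln(1+\overline{\rm SIR})$, where $\overline{\rm SIR}$ is the ratio of mean powers. Thus
$$
g=1-(1+\overline{\rm SIR})^{-\nu},\qquad \overline{\rm SIR}=\frac{\ell(x-y)}{\sum_{z\in A\setminus\{y\}}\ell(x-z)+P_{12}\sum_{z\in\Phi_1}\ell(x-z)} . \tag{2}
$$
By concavity, $(1-2^{-\nu})\min\{1,\overline{\rm SIR}\}\le g\le\nu\,\overline{\rm SIR}$.

A helper is *stable* if its mean queue length, given all locations and caches, is bounded over time. The *stable offloading probability* $P_{\rm st}$ is the probability that a typical request, located at the origin $o$, is associated with a stable helper.

Let $\mu_y(dx)=\sum_fp_f\,\mathbf 1\{y\text{ serves }f\text{ at }x\}\,dx$. By stationarity, $P_{\rm st}$ is the mean mass of these measures per unit area, summed over stable helpers. The same holds for any part of the measures selected by a translation-invariant rule. We refer to this as mass transport. In particular, every $\mu_y$ is finite almost surely. The load of $y$ against a set $A$ is
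$$
\rho_y(A)=\lambda\int\frac{\mu_y(dx)}{g(x,y,A)} .
$$

## III. Optimal Caching Policy

We first reduce stability to two geometric tests, valid for both link models. They adapt the saturation and ordering arguments used for interacting queues [17], [18], and their proofs use exponential drift [19]. Let $\Psi$ be the set of helpers with nonempty caches.

**Lemma 1.** *If $A$ is a finite nonempty set of helpers and $\rho_y(A)>1$ for all $y\in A$, then all queues in $A$ tend to infinity almost surely. Hence every finite nonempty set $A$ of stable helpers contains a helper with $\rho_y(A)\le1$.*

**Lemma 2.** *Let $y_1,\dots,y_n$ be distinct helpers and $A_i=\Psi\setminus\{y_1,\dots,y_{i-1}\}$. If each $1/g(\cdot,y_i,A_i)$ is bounded $\mu_{y_i}$-almost everywhere and $\sum_i\rho_{y_i}(A_i)<1$, then all $n$ helpers are stable.*

Both lemmas are proved in Appendix A.

### 1) Power-law path loss

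**Proposition 1.** *Let $d_0=0$, with either link model. For every $\lambda>0$ and every independent placement whose caches are full or empty,*
$$
P_{\rm st}\le G(1)\quad\text{if }\lambda_1=0,\qquad P_{\rm st}\le \frac{2G(1)}{1+b}\quad\text{in general}.
$$
*If every helper caches the $N_c$ most popular files, then $P_{\rm st}\to G(1)/(1+b)$ as $\lambda\to0$.*

**Corollary 1.** *Let $d_0=0$, $\lambda_1=0$ and $\lambda>0$. Under any stationary placement whose caches are full or empty, almost surely either all nonempty caches are identical or some queue tends to infinity.*

The proofs are in Appendix B. In [4], caching the most popular files is optimal as $\gamma_0\to\infty$, while light traffic favors diversity. Proposition 1 shows that, with waiting users and no macro tier, it is optimal in light traffic at every threshold. The reason is that two helpers can each have users arbitrarily close to the other, so that neither ever goes idle again.

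### 2) Bounded path loss with a fixed rate

When $d_0>0$, some diversity can be sustained. We say that a class of policies has *effective cache number* $K=K(\lambda,\lambda_1)$ if, for every $\varepsilon\in(0,1)$, there are $c,C>0$ such that
$$
G(cK)-\varepsilon\ \le\ \sup P_{\rm st}\ \le\ G(CK)+\varepsilon \tag{3}
$$
for all $0<\lambda\le1/e$, all $0\le\lambda_1\le1$, and all cache sizes, catalogs and popularities. The constants may depend only on $\varepsilon$ and on $\alpha,\gamma_0,\nu,d_0,M_1,P_{12},a$. Put $L=\ln(1/\lambda)$.

**Proposition 2.** *Let $d_0>0$, with fixed-rate links. The class of all stationary placements has effective cache number*
$$
K_1=L\ln\left(1+\frac1{(\lambda+\lambda_1)L}\right).
$$
*The lower bound is attained by an independent placement. The files are cut into consecutive blocks of $N_c$, and each helper stores at most one block, choosing block $i\le k$ with probability $e^{-i/n}/n$. The parameters $n$ and $k$ are given in (8).*

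**Corollary 2.** *With fixed-rate links and $\lambda\le1/e$, we have $P_{\rm st}\le G(CL)+\varepsilon$, with $C$ as in (3), in each of the following cases:*

1. *the placement is independent and all cached files have the same caching probability;*
2. *the placement is stationary and helpers with nonempty caches never idle.*

The proofs are in Appendices C and D. Without a macro tier, $K_1$ is of order $L^2$. At any one link length, only about $L$ helpers can serve a location without blocking each other. Helpers with short links are almost always idle, so they do not block longer links, and about $L$ different length scales can be used together.

By Corollary 2, the second factor of $L$ needs both idling and unequal caching probabilities. For example, take $\lambda_1=0$ and $N_c\lfloor cK_1\rfloor$ equally popular files. The exponential placement offloads a fraction $1-\varepsilon$ of the requests stably, whereas equal probabilities offload a fraction that vanishes as $\lambda\to0$.

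### 3) Rate adaptation

**Proposition 3.** *Let $d_0>0$, with rate adaptation. The class of independent placements has effective cache number*
$$K_2=\frac1{\lambda^{2/\alpha}+\lambda_1}.$$

The proof is in Appendix E. The lower bound holds even if no helper ever idles. For these placements, idling therefore improves only the constants.

### 4) Deliberate muting

Now allow any translation-invariant scheduler that chooses the transmitting helpers and their requests without seeing the fading of the current slot.

**Proposition 4.** *Let $d_0\ge0$, with fixed-rate links. Stationary placements combined with such schedulers have effective cache number*
$$K_3=\frac1{\lambda+\lambda_1}.$$
*The lower bound is attained by an independent placement in which every backlogged helper transmits independently with a fixed probability of order $1/K_3$.*

The proof is in Appendix F.

## IV. Comparison with the One-Slot Analysis

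Take the formula of [4, Prop. 1] with user density $\lambda$, and cache each of the top $kN_c$ files with probability $1/k$. Its activity probability is at most $\lambda$, so it gives an offloading probability of at least $G(k)/(1+O(k(\lambda+\lambda_1)))$. It thus predicts that order $K_3$ caches can be pooled. The table compares this prediction with our results for $\lambda_1=0$.

| Operation | Path loss | Placements | Caches pooled stably |
|---|---|---|---|
| Idling, either link model | $d_0=0$ | independent, full or empty | $1$, exactly as $\lambda\to0$ |
| No idling, fixed rate | $d_0\ge0$ | stationary | $O(L)$ |
| Idling, fixed rate | $d_0>0$ | stationary | $\Theta(L^2)$ |
| Idling, rate adaptation | $d_0>0$ | independent | $\Theta(\lambda^{-2/\alpha})$ |
| Muting, fixed rate | $d_0\ge0$ | stationary | $\Theta(1/\lambda)$ |

These results do not contradict [4], whose metric concerns a single attempt. They describe the long run for users who neither move nor give up. We have not optimized the constants, run simulations, or estimated the time before blocking occurs. We also do not know the effective cache number of geometry-aware placements under rate adaptation.

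## V. Conclusion

We optimized content placement in a Poisson HetNet whose helpers idle only when their queues are empty. In light traffic and without a macro tier, such idling sustains far less file diversity than a one-slot analysis suggests. With bounded path loss and a fixed rate, the limit over all stationary placements is log-squared in the inverse load, and independent caching across many length scales attains it. Pooling as many caches as the one-slot analysis predicts requires backlogged helpers to stay silent part of the time, and random muting is enough.

## Appendix A: Proof of Lemmas 1 and 2

Fix the locations and caches, and give each request a weight in $[1,T]$. For $\kappa>0$ let $u_+=(e^{\kappa T}-1)/T$ and $u_-=(1-e^{-\kappa T})/T$. Then $u_+/u_-\to1$ as $\kappa\to0$. On $[0,T]$, convexity gives $e^{\kappa w}\le1+u_+w$ and $e^{-\kappa w}\le1-u_-w$.

Let $W$ be either the weight leaving one helper in a slot or the compound Poisson weight arriving in a slot. Conditionally on the past,
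$$
\mathbb Ee^{\kappa W}\le e^{u_+\mathbb EW},\qquad \mathbb Ee^{-\kappa W}\le e^{-u_-\mathbb EW}. \tag{4}
$$
The arrivals in a slot are independent of the departures in that slot.

*Lemma 1.* Give a request of $y\in A$ the weight $\min\{T,1/g(x,y,A)\}$. Choose $T$ so large that the mean arriving weight exceeds $1$ at every $y\in A$. Let $V_y$ be the waiting weight at $y$.

While all of $A$ is active, the mean departing weight at $y$ is at most $1$, because $g$ decreases with the active set. By (4), for small $\kappa$ there is $r<1$ such that
$$\mathbb E[e^{-\kappa V_y(t+1)}\mid\text{past}]\le re^{-\kappa V_y(t)}$$
in all such slots.

Suppose that at some time all $V_y\ge v$, where $|A|e^{-\kappa v}\le1/2$. Stop $\sum_ye^{-\kappa V_y}$ when a queue in $A$ first empties. This is a supermartingale, and it is at least $1$ when stopped. So with probability at least $1/2$ no queue in $A$ ever empties. On that event, the factor $r$ and the Borel–Cantelli lemma give $V_y\to\infty$ for all $y\in A$.

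In each slot, the arrivals alone raise all $V_y$ above $v$ with a fixed positive probability. Every failed attempt is therefore followed by another, and almost surely one succeeds. The queue length is at least $V_y/T$.

*Lemma 2.* Give a request of $y_i$ the weight $1/g(x,y_i,A_i)$, and let $V$ be the total waiting weight at the $n$ helpers. The mean arriving weight is $\rho=\sum_i\rho_{y_i}(A_i)<1$.

If $V>0$, the active helper $y_i$ of smallest index has all its interferers in $A_i$. Its mean departing weight is therefore at least $1$. By (4),
$$
\mathbb Ee^{\kappa V(t+1)}\le e^{u_+\rho-u_-}\,\mathbb Ee^{\kappa V(t)}+e^{u_+\rho}.
$$
For small $\kappa$ the first coefficient is below $1$, so $\mathbb Ee^{\kappa V(t)}$ is bounded. Each queue length is at most $V$. ∎

## Appendix B: Proof of Proposition 1 and Corollary 1

Call two helpers $y,z$ a *blocking pair* if each is an interior point of the region in which the other serves some file. In both link models, $1/g(x,y,\{y,z\})$ is at least a constant times $|x-z|^{-\alpha}$ near $z$. Since $\alpha>2$, both loads against $\{y,z\}$ are infinite. By Lemma 1, both queues diverge for every $\lambda>0$.

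**Probability of blocking.** Let $\bar q$ be the probability that a cache is nonempty. Condition on the typical request for $f$ being served by a helper $y$ with cache $S$, at distance $r$. The other nonempty helpers form three independent PPPs:

- type 0 has cache $S$, with density $m_0$ outside $B(o,r)$;
- type 1 holds $f$ in a different cache, with density $m_1=q_f-m_0$ outside $B(o,r)$;
- type 2 lacks $f$, with density $m_2=\bar q-q_f$ everywhere.

The MBSs form an independent PPP outside $B(o,ar)$.

Let $z$ be the helper of type 1 or 2 nearest to $y$, and put $s=|z-y|$ and $v=\pi s^2$. Since caches are full, $z$ holds a file not in $S$, and it is the holder of that file nearest to $y$. Likewise $S$ contains a file that $z$ lacks. Hence, almost surely, $y$ and $z$ form a blocking pair if $B(y,as)\cup B(z,as)$ contains no MBS and one of the following holds:

- $z$ has type 2, and the open disc $B(z,s)$ contains no helper of type 0 or 1;
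- $z$ has type 1, and the open disc $B(z,s)$ contains no other nonempty helper.

Let $\beta(v)$ be the area of $B(y,s)\setminus B(o,r)$. Its derivative $\beta'(v)$ is the fraction of the circle $\partial B(y,s)$ outside $B(o,r)$, so $\frac12\le\beta'\le1$. The set $B(z,s)\setminus B(y,s)$ has area $\omega v$, where
$$\omega=\frac13+\frac{\sqrt3}{2\pi}=0.608\ldots$$
Put $m=\bar q+2b$ and
$$h(v)=(m_0+m_2+2b+\omega m_1)v+m_1\beta(v).$$
Multiplying the void probabilities, the probability $\Pi$ that $y$ belongs to a blocking pair satisfies
$$
\Pi\ge\int_0^\infty\left(m_2+m_1\beta'(v)e^{-\omega m_2v}\right)e^{-h(v)}dv .
$$
We have $h'=m+m_1(\omega-1+\beta')\ge m$ and $\int_0^\infty h'e^{-h}dv=1$. Using also $e^{-\omega m_2v}\ge(m_2/m)e^{-\omega mv}$, we get
$$
\begin{aligned}
\Pi-\frac{m_2}m&\ge\frac{m_1m_2}m\int_0^\infty\left(\beta'e^{-\omega mv}+1-\beta'-\omega\right)e^{-h}dv\\
&\ge\frac{m_1m_2}m\int_0^\infty\left(e^{-\omega mv}-\omega\right)e^{-h}dv .
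\end{aligned}
$$
The last bracket changes sign once, from positive to negative, and $e^{mv-h(v)}$ is nonincreasing. So the last integral is at least a positive multiple of
$$\int_0^\infty(e^{-\omega mv}-\omega)e^{-mv}dv=\frac1m\left(\frac1{1+\omega}-\omega\right).$$
This is positive because $\omega(1+\omega)<0.98$. Thus $\Pi\ge m_2/m$.

**Upper bound.** A request for $f$ is associated with a helper with probability $q_f/(q_f+b)$. Therefore
$$
P_{\rm st}\le\sum_{f:\,q_f>0}p_f\,\frac{q_f}{q_f+b}\cdot\frac{q_f+2b}{\bar q+2b}. \tag{5}
$$
The coefficient of $p_f$ equals $q_f/\bar q$ when $b=0$, and is at most $2q_f/(\bar q(1+b))$ in general. The numbers $q_f/\bar q$ lie in $[0,1]$ and sum to $N_c$, so $\sum_fp_fq_f/\bar q\le G(1)$.

**Most popular files.** Each helper now serves a subset of its Voronoi cell, which is bounded. On that subset, $\ell(x-z)/\ell(x-y)$ is at most $1$ for other helpers and at most $a^{-\alpha}$ for MBSs. The distant terms are uniformly summable. Hence $1/g(\cdot,y,\Psi)$ is bounded, and Lemma 2 with $n=1$ makes $y$ stable for all small $\lambda$. Bounded convergence gives the limit $G(1)/(1+b)$.

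**Corollary 1.** Suppose two nonempty caches differ. Starting from any nonempty helper, move repeatedly to the nearest nonempty helper whose cache differs from the current one. The step lengths are nonincreasing. Almost surely, a PPP has no ties between distances and no infinite sequence of distinct points with strictly decreasing consecutive distances [20]. The walk therefore ends by alternating between two helpers, and these form a blocking pair. ∎

## Appendix C: Proof of the Upper Bound in Proposition 2 and of Corollary 2

From here on, $c$ and $C$ denote positive constants with the dependence allowed in (3). Errors that are a fixed multiple of $\varepsilon$ are removed by rescaling $\varepsilon$.

For $s>0$, let $t_y=\mu_y\{x:s\le|x-y|<2s\}$. Tile the plane by a uniformly shifted grid of squares of side $s$. If $z$ is in the same square as $y$ and $|x-y|\ge s$, then $|x-z|\le3|x-y|$. So $z$ contributes a factor of at least $\xi=1+3^{-\alpha}\gamma_0$ to (1).

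In each square, order the stable helpers so that $t_{(1)}\ge t_{(2)}\ge\cdots$. Lemma 1, applied to the first $n$ of them, gives
$$
t_{(n)}\le\lambda^{-1}\xi^{1-n}. \tag{6}
$$
Call the first $\lceil CL\rceil$ of them *leaders*, with $C$ so large that the remaining $t_{(n)}$ sum to at most $\varepsilon$. By mass transport:

- the typical request is served by a stable helper at distance in $[s,2s)$ with probability at most $C/(\lambda s^2)$;
- it is served at such a distance by a stable non-leader with probability at most $\varepsilon/s^2$.

Let $s_*^2=C/(\lambda+\lambda_1)\ge1$, $s_0=\min\{\sqrt L,s_*\}$ and $s_j=2^js_0$. Let $J$ be the first index with $s_J\ge s_*$.

The probability of service by a stable helper at distance at least $s_J$ is $O(1/(\lambda s_*^2))$, by the first estimate. It is also at most $e^{-\pi bs_*^2}$, by the association rule. One of these is below $\varepsilon$ when the constant in $s_*$ is large. Non-leaders at all the scales $s_j$ account for probability at most $4\varepsilon/3$.

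Every other stably offloaded request is served by a helper in $B(o,s_0)$, or by a leader at a scale $j<J$ in one of the at most 25 squares meeting $B(o,2s_j)$. This set of helpers does not depend on the requested file. By Markov's inequality, except with probability $\varepsilon$ its size is at most
$$
\frac{\pi s_0^2}{\varepsilon}+CLJ\le CL\ln\left(1+\frac{s_*^2}{L}\right)\le CK_1 .
$$
The files it holds have popularity at most $G(CK_1)$. This proves the upper bound.

In case 1 of Corollary 2, let $q\le1$ be the common probability. Except with probability $2\varepsilon$, the distance $r$ to the nearest holder satisfies $\varepsilon\le\pi qr^2\le\ln(1/\varepsilon)$. This range is covered by $C$ dyadic scales with $s^2\ge\varepsilon/\pi$. Enlarging the constant in the number of leaders makes the non-leaders negligible, and only $CL$ leaders remain.

In case 2, the proof of Lemma 1 for a single helper shows that stability requires $\rho_y(\Psi)\le1$. A request whose server is not among its $n$ nearest nonempty helpers has $1/g\ge(1+\gamma_0)^n$. By mass transport, such requests are stably offloaded with probability at most $\lambda^{-1}(1+\gamma_0)^{-n}$. Take $n=\lceil CL\rceil$. ∎

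## Appendix D: Proof of the Lower Bound in Proposition 2

Since $d_0>0$, there is a constant $\Gamma$ such that $\varphi(t)=M_1\ln(1+\Gamma t^{-\alpha})$ has the following property. If $R\ge1$, $|x-y|\le R$ and $|x-x'|\le1$, then any interfering helper or MBS $z$ contributes at most $\varphi(|z-x'|/R)$ to $-\ln g(x,y,\cdot)$. This follows from (1), because
$$\ell(x-y)\ge(R\max\{1,d_0\})^{-\alpha},\qquad \ell(x-z)\le(1+1/d_0)^\alpha|z-x'|^{-\alpha}.$$

**Step 1: interference from large cells.** Consider a PPP of density $q$. Let $R_z$ be the largest distance from a point $z$ to a point of its Voronoi cell. For $R>0$ and a location $x'$, put
$$X=\sum_{z:\,R_z>R/2}\varphi(|z-x'|/R),\qquad t=qR^2 .$$
We claim that there are constants $\theta,C>0$ with
$$
\mathbb Ee^{\theta X}\le\exp\left(Cte^{-t/64}\right). \tag{7}
$$
By scaling, take $R=1$ and $x'=o$. If $\theta M_1\alpha<2$, then $\int(e^{\theta\varphi(|z|)}-1)dz<\infty$. For $t\le1$, the Laplace functional of the whole PPP therefore gives (7).

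Let $t>1$. For $j\in\mathbb Z^2$, let $Q_j$ be the unit square centered at $j$. Let $E_j$ be the event that some $z\in Q_j$ has $R_z>1/2$. On $E_j$, convexity of the cell gives an empty open disc of radius $1/2$ centered within $1/2$ of $Q_j$. That disc contains one of at most 81 fixed squares of side $1/4$. Hence $\mathbb P(E_j)\le81e^{-t/16}$.

Let $Y_j=\sum_{z\in Q_j}\varphi(|z|)$, and take weights $w_j\propto(1+|j|)^{-\alpha}$ that sum to $1$. By convexity of the exponential,
$$
e^{\theta X}\le1+\sum_jw_j\mathbf 1_{E_j}e^{\theta Y_j/w_j}.
$$
The function $\varphi/w_j$ is bounded on $Q_j$, uniformly over $j\ne0$, and has only a logarithmic singularity on $Q_0$. So for small $\theta$ we have $\int_{Q_j}(e^{2\theta\varphi/w_j}-1)\le1/32$ for every $j$. Then $\mathbb Ee^{2\theta Y_j/w_j}\le e^{t/32}$, and the Cauchy–Schwarz inequality gives $\mathbb Ee^{\theta X}\le1+9e^{-t/64}$. This proves (7).

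**Step 2: the placement.** For a small constant $\kappa\in(0,1)$ and a large constant $C_1$, chosen below, put
$$
q_*=C_1\lambda_1+\lambda^\kappa,\qquad n=\min\left\{\kappa L,\frac1{eq_*}\right\},\qquad k=\left\lfloor n\ln\frac1{nq_*}\right\rfloor. \tag{8}
$$
The block probabilities $q_{(i)}=e^{-i/n}/n$, $1\le i\le k$, are at least $q_*$ and sum to at most $1$. If the catalog runs out, fill the blocks with files that are never requested.

We may assume that $\lambda$ is below any fixed constant. Otherwise $K_1$ is bounded, and $G(cK_1)=0$ for small $c$.

For either value of $n$ we have $n\ln(1/(nq_*))\ge cL\ln(1+1/(Lq_*))$. If $\lambda^\kappa\le C_1\lambda_1$, the right side is at least $cK_1$ because $q_*\le2C_1\lambda_1$. Otherwise it is at least $cL^2$, while $K_1\le2L^2$. Thus $k\ge\lfloor cK_1\rfloor$. We may assume $k\ge1$, and then $n\ge1$.

For a helper $z$, let $R_z$ refer to its cell among the holders of its own block. Its *level* is the least integer $h\ge0$ with $R_z\le2^h$. Let $H$ be the least integer with $4^H\ge4L/q_*$, and put
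$$R_*=2^H,\qquad \Delta=4R_*^{\alpha/(\alpha-2)},\qquad D=(H+2)\Delta .$$
Then $R_*^2\le16L/q_*$, and $D\le\lambda^{-\alpha\kappa/(\alpha-2)}$ for small $\lambda$.

**Step 3: a likely event.** Apply the bound on $\mathbb P(E_j)$ with $R=2R_*$. The probability that some nonempty helper in $B(o,D)$ has level above $H$ is at most $CD^2ke^{-L}$. Since $k\le\lambda^{-\kappa}$, this tends to zero when $\kappa$ is small.

Fix $x'\in\mathbb Z^2\cap B(o,D)$ and $0\le h\le H$, and put $R=2^h$. Consider the sum of $\varphi(|z-x'|/R)$ over each of the following three sets. The constants in these three estimates do not depend on $\kappa$ or $C_1$.

1. *Nonempty helpers of level at least $h$.* Different blocks form independent PPPs. Each interval $[e^j,e^{j+1})$ contains at most $2n$ of the numbers $q_{(i)}R^2$. So for $h\ge1$, (7) bounds the exponential moment of order $\theta$ by $e^{Cn}\le e^{C\kappa L}$. For $h=0$, the Laplace functional bounds it by a constant.
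2. *Helpers at distance at least $\Delta/2$ from $x'$.* The moment is at most $\exp(CR^\alpha\Delta^{2-\alpha})\le e^C$.
3. *All MBSs.* The moment is at most $\exp(C\lambda_1R^2)\le\exp(16CL/C_1)$.

Choose $\kappa$ small and $C_1$ large, so that all three moments are at most $e^{\theta L/12}$ for small $\lambda$. By Markov's inequality, each sum exceeds $L/6$ with probability at most $\lambda^{\theta/12}$. There are $O(D^2(H+1))$ pairs $(x',h)$, which is $o(\lambda^{-\theta/12})$ when $\kappa$ is small.

Hence, with probability tending to $1$ uniformly in $\lambda_1$, all these sums are at most $L/6$ and every nonempty helper in $B(o,D)$ has level at most $H$.

**Step 4: stability.** On this event, list the helpers of each level $h\le H$ that lie within distance $(H+1-h)\Delta$ of the origin, in increasing order of level. The list contains every nonempty helper in $B(o,\Delta)$.

Let $y$ be a listed helper of level $h$. Every helper of lower level within distance $\Delta$ of $y$ is listed before $y$. Let $x$ be a user of $y$, and let $x'$ be the lattice point nearest to $x$. Since $R_*+1\le\Delta/2$, every interferer allowed for $y$ in Lemma 2 belongs to one of the three sets of Step 3. Therefore $1/g\le e^{L/2}$.

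The measures $\mu_y$ sum to at most Lebesgue measure, and those of the listed helpers are carried by $B(o,D)$. The total load in Lemma 2 is thus at most $\pi D^2\lambda^{1/2}<1$. All listed helpers are stable.

Finally, a request in block $i\le k$ is associated with a helper in $B(o,\Delta)$ with probability at least
$$\frac{q_{(i)}}{q_{(i)}+b}-e^{-\pi q_{(i)}\Delta^2}\ge1-\frac{a^2}{C_1}-\lambda .$$
Taking $C_1\ge2a^2/\varepsilon$ gives $P_{\rm st}\ge G(k)-\varepsilon$ for small $\lambda$. ∎

## Appendix E: Proof of Proposition 3

**Lower bound.** Let $k=\lfloor cK_2\rfloor$, which we may assume is at least $1$. Let $G_i$ be the popularity of block $i$. Each helper stores at most one block, choosing block $i\le k$ with probability $q_{(i)}=(G_i+1/k)/2$. A request in such a block goes to an MBS with probability at most $2bk$.

By scale invariance there is $T=T(\varepsilon)\ge\max\{1,d_0\}$ with the following property. With probability at least $1-\varepsilon$, the cell of the holder $y$ of block $i$ nearest to the origin lies in $B(o,R)$, where $R=T/\sqrt{q_{(i)}}$. Note that
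$$
R^2\le2T^2k,\qquad G_iR^2\le2T^2. \tag{9}
$$
Let $I(x)=\sum_{z\in\Phi_2}\ell(x-z)+P_{12}\sum_{z\in\Phi_1}\ell(x-z)$. Since $d_0>0$, this function is locally bounded and has bounded mean. On the event above, (2) gives
$$
\rho_y(\Psi)\le C\lambda G_i\int_{B(o,R)}\left(1+(2R)^\alpha I(x)\right)dx .
$$
By (9), the right side has mean at most $C\lambda k^{\alpha/2}$. For small $c$, Markov's inequality and Lemma 2 with $n=1$ give $P_{\rm st}\ge G(k)-3\varepsilon$.

**Upper bound.** Except with probability $2\varepsilon$, an offloaded request is served within distance $\sqrt{C/\lambda_1}$, and that disc contains at most $C/\lambda_1$ helpers. This settles the case $\lambda_1\ge\lambda^{2/\alpha}$. It remains to prove $P_{\rm st}\le G(C\lambda^{-2/\alpha})+\varepsilon$.

Put $K=C_0\lambda^{-2/\alpha}$, with $C_0\ge1$ chosen below. Since $\sum_fq_f\le N_c$, the files with $q_f>1/K$ have popularity at most $G(K+1)$. Divide the other cached files into classes $j\ge0$ by
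$$\frac1{4s_j^2}<q_f\le\frac1{s_j^2},\qquad s_j^2=4^jK .$$
Fix $j$ and write $s=s_j$. Let $x_j$ be the popularity of the class, and $u_y$ the popularity of the files of this class in $S_y$. Then $\mathbb Eu_y\le x_j/s^2$. The requests of the class that are served by any given set of helpers have probability at most the mean of $\sum u_y$ over that set. We discard requests in four steps.

*(a) Long links.* If $bs^2\ge1/\varepsilon$, the whole class contributes at most $\varepsilon x_j$. So assume $bs^2<1/\varepsilon$. Choose $T$ with $e^{-\pi T^2/4}\le\varepsilon$. Links longer than $Ts$ contribute at most $\varepsilon x_j$, so only helpers in $B(o,Ts)$ matter.

*(b) Crowded helpers.* Let $\sigma=\eta s$ with $\eta\le1$. Call a file of the class *clear* at a holder $y$ if no other holder is within $2\sigma$ of $y$ and no MBS is within $(1+a)\sigma$ of $y$. Then $y$ serves that file throughout $B(y,\sigma)$. Call $y$ *good* if its clear files have popularity at least $u_y/2$.

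Given $S_y$, each file fails to be clear with probability at most $C\eta^2$. By Markov's inequality, $y$ fails to be good with probability at most $2C\eta^2$. For small $\eta$, the helpers that are not good contribute at most $\varepsilon x_j$.

*(c) Lightly requested helpers.* Put $\zeta=(\alpha-2)/2$ and $v_j=\varepsilon2^{-\zeta j}/(\pi T^2s^2)$. Helpers with $u_y<v_j$ contribute at most $\varepsilon2^{-\zeta j}$. Call a helper a *candidate* if it is stable and good and has $u_y\ge v_j$.

*(d) Clusters of candidates.* Tile the plane by squares of side $\sigma/4$, and cut each into $M^2$ equal subsquares. Choose $M\ge2$ with $6\pi(T+1)^2/M^2\le\varepsilon$, and then $C_0$ so that $\sigma/(4M)\ge2$. Call a subsquare *dense* if it contains at least $n_j=\lceil C_2K2^{-\zeta j}\rceil$ candidates.

Suppose two dense subsquares of one square do not touch. Form $A$ by taking $n_j$ candidates from each. If $y,z\in A$ are in different subsquares, then $\sigma/(4M)\le|y-z|\le\sigma/2$, and so $B(z,1)\subset B(y,\sigma)$. From $g\le\nu\,\overline{\rm SIR}$, summing over such $z$,
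$$
\rho_y(A)\ge\frac\lambda\nu\sum_z\int_{B(z,1)}\frac{\ell(x-z)}{\ell(x-y)}\,\mu_y(dx)\ge c\lambda n_jv_js^\alpha\ge\frac{c\,n_j2^{\zeta j}}K .
$$
For large $C_2$ this exceeds $1$ for every $y\in A$, contradicting Lemma 1. Hence the dense subsquares of each square lie in a single $2\times2$ patch.

In each square, set aside the $M^4$ helpers with the largest $u_y$, breaking ties independently of position. Let $U$ be the sum of all $u_y$ in the square. Every remaining helper has $u_y\le U/M^4$. Given the caches, the positions are independent and uniform. So the remaining weight in a fixed patch has mean at most $4U/M^2$ and variance at most $4U^2/M^6$.

There are fewer than $M^2$ patches, so the largest of these weights has conditional mean at most
$$\frac{4U}{M^2}+\sqrt{M^2\cdot\frac{4U^2}{M^6}}=\frac{6U}{M^2}.$$
Discard the helpers in dense subsquares, except those set aside. Summing over the squares that meet $B(o,Ts)$, this costs at most $6\pi(T+1)^2x_j/M^2\le\varepsilon x_j$.

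*What remains.* Over all classes, the discarded probability is a fixed multiple of $\varepsilon$. Each square retains at most $M^2n_j+M^4$ candidates, so class $j$ retains at most $N_j=C(K2^{-\zeta j}+1)$ helpers.

Each candidate satisfies $\lambda\pi\sigma^2u_y/2\le\rho_y(\{y\})\le1$. The retained helpers of class $j$ therefore contribute at most $CN_j/(\lambda s_j^2)\le C4^{-j}/\lambda$. This sums to at most $\varepsilon$ over $j\ge J=\lceil L+C\rceil$. The classes $j<J$ retain at most $C(K+J)\le CK$ helpers in total, whose files have popularity at most $G(CK)$. ∎

## Appendix F: Proof of Proposition 4

**Upper bound.** Use the grid and the constant $\xi$ of Appendix C. If $n$ helpers of a square transmit, they complete on average at most $n\xi^{1-n}\le C$ requests over links of length at least $s$.

At a stable helper, the long-run mean completion rate of these requests equals their arrival rate. So $\sum t_y\le C/\lambda$ over the stable helpers of each square. As in Appendix C, links longer than $s_*=\sqrt{CK_3}$ contribute at most $\varepsilon$. Except with probability $\varepsilon$, the disc $B(o,s_*)$ contains at most $CK_3$ helpers.

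**Lower bound.** Use the placement and the radius $R$ from the lower bound in Appendix E, now with $k=\lfloor cK_3\rfloor\ge1$. Let each backlogged helper transmit independently with probability $\tau=1/(2k)$.

Lemma 2 applies with $A$ the set of backlogged helpers and $g$ averaged over the muting. This multiplies $g$ by $\tau$ and replaces the factor of each interfering helper $z$ by $1-\tau v_z$, where
$$v_z=\frac{\gamma_0\ell(x-z)}{\ell(x-y)+\gamma_0\ell(x-z)} .$$
For $x,y\in B(o,R)$ we have $v_z\le C\min\{1,(R/|z|)^\alpha\}$, and $-\ln(1-\tau v_z)\le2\tau v_z$.

For small $c$, no MBS lies in $B(o,2R)$ except with probability $\varepsilon$. Each MBS outside that disc contributes at most $C(R/|z|)^\alpha$ to $-\ln g$. By (9), these bounds on the helper and MBS terms have total mean at most $C(\tau+\lambda_1)R^2\le C$.

By Markov's inequality, except with probability $3\varepsilon$, the serving cell lies in $B(o,R)$ and $1/g\le Ck$ throughout it. Its load is then at most $C\lambda kG_iR^2\le C\lambda k$, which is below $1$ for small $c$. Lemma 2 gives $P_{\rm st}\ge G(k)-4\varepsilon$. ∎
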